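# Tight Bounds on Quantum Learning Advantage Under Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known symmetry shrinks a learning problem, and one would like to know whether a quantum learner gains more from this than a classical one. Nguyen, Kieferová and Abbas compared quantum statistical queries (QSQ) with classical ones (SQ) on invariant Boolean functions. They stated a separation of $O(n)$ against $\exp(n^{\Omega(1)})$ queries on $n$-vertex graphs, and gave lower bounds for general symmetries. We replace these results by matching upper and lower bounds. (i) At fixed tolerances and for $q$ up to $2^{n^2/8}$, the largest SQ complexity of a permutation-invariant class that is exactly learnable with $q$ quantum queries is $(1+q/n^2)^{\Theta(n^2)}$. Efficient observables attain it. (ii) For every group action and every known input distribution, we determine the best error with which $Q\ge\mathrm{poly}(1/\tau)$ queries of tolerance $\tau$ learn all invariant functions. The answer holds in both models, up to a constant factor in $\tau$ and an additive $1/Q$, and it improves the earlier lower bounds exponentially. (iii) For this full class, large quantum advantages come from high accuracy and not from skewed orbits. They already occur for cyclic shifts.

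## 1 Introduction

Invariance under a group is among the most common forms of prior knowledge in learning. The statistical query model [Kea98] measures how much it helps a learner that sees only approximate averages. Kiani et al. [KLL+24] showed that invariant classes can remain hard in this model. In the quantum version [AGY20], the learner sees approximate expectation values of observables on a quantum example. Parities on $N$ bits then take $O(N)$ queries, against $2^{\Omega(N)}$ classically.

Nguyen, Kieferová and Abbas [NKA26] brought the two subjects together. They state that a class of degree parities on $n$-vertex directed graphs can be learned exactly with $O(n)$ quantum queries of any tolerance $\tau<1/2$, while it needs $\tau^2\exp(n^{\Omega(1)})$ classical queries. They also study the class of all invariant functions on uniform inputs, with orbit distribution $p$. There they give a quantum lower bound $\Omega(\tau^2/p_{\max})$, to be compared with the classical bound $\Omega(\tau^2/\|p\|_2^2)$ of [KLL+24]. The two expressions agree for regular orbits and differ for skewed ones. They ask whether an algorithm can exploit such skew, and what happens for non-uniform inputs.

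A comparison of two lower bounds cannot settle these questions. We therefore ask:

> *How large can the quantum advantage be under a given symmetry?*

### 1.1 Our results

We answer this question for the most favorable invariant subclass and for the class of all invariant functions.

**The optimal permutation-invariant separation.** Our first result gives the trade-off between quantum and classical queries on graphs.

**Theorem 1 (Informal; see Thms. 4, 5 and Cor. 1).** *Fix a quantum tolerance $\tau<1/2$ and a small constant classical tolerance, and let $q\le 2^{n^2/8}$. Among permutation-invariant classes that are exactly learnable with $q$ quantum queries, the largest SQ complexity is*
$$(1+q/n^2)^{\Theta(n^2)}.$$
*If $q$ is at most a small multiple of $n^2$ and $1/(2\tau)$ is not an integer, it is $\Theta(\lceil 1/(2\tau)\rceil^{q})$. Both values are attained with observables of $\mathrm{poly}(n)$ gates.*

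Thus $n$ quantum queries can replace $2^{\Omega(n)}$ classical ones. With $n^3$ quantum queries the figure is $2^{\Theta(n^2\log n)}$, which is superexponential in the input length. The condition on $\tau$ is needed: above $1/2$, $q$ quantum queries can be replaced by $q+1$ classical queries of a smaller constant tolerance.

**Matching bounds for every symmetry.** We next characterize the cost of learning all invariant functions.

**Theorem 2 (Informal; see Thms. 6, 7 and Cor. 2).** *For every action, every known distribution and $Q\ge(7/\tau)^4$, the optimal error of $Q$ queries in each model is an explicit function of $p$, up to a constant factor in $\tau$ and an additive $1/Q$. Moreover, error below $1/4$ requires*
$$\tfrac14\exp\big(\Omega(\tau^2/\|p\|_2^2)\big)\ \text{ classical queries},\qquad \tfrac14\exp\big(\Omega(\tau^2/p_{\max})\big)\ \text{ quantum queries}.$$

These bounds are exponential in those of [KLL+24, NKA26]. Doubly exponential QSQ lower bounds were known for problems on Haar-random states [AHS23, Nie23]. We follow those works in replacing variance by concentration. To obtain tight bounds we add a prior adapted to the orbit masses, and a learner that matches it.

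**Accuracy and tolerance.** The characterization shows where the advantage on the full class comes from.

**Theorem 3 (Informal; see Cors. 3–5).** *Suppose almost all inputs lie in orbits of mass about $\theta$. When the exponents below exceed a multiple of $\ln(1/\tau)$, error $\varepsilon$ costs*
$$\exp\Theta\Big(\frac{\tau^2}{\varepsilon\theta}\Big)\ \text{ classical queries for }\tau\lesssim\varepsilon,\qquad \exp\Theta\Big(\frac{\tau^2\ln(1/\varepsilon)}{\theta}\Big)\ \text{ quantum queries for }\tau\lesssim\sqrt\varepsilon .$$
*For an arbitrary orbit distribution, the two models are polynomially related once the classical learner is allowed an extra error of $8\tau$ plus any positive constant.*

## 2 Background

### 2.1 Notation

We write $\log$ for the binary logarithm, $\|\cdot\|$ for the operator or Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm.

A group acts on a finite set $\mathcal X$ through $\rho$. The distribution $\mathcal D$ on $\mathcal X$ is known, and need not be uniform or invariant. The orbits of positive mass are $O_1,\dots,O_K$. Put $p_k=\mathcal D(O_k)$, $p_{\max}=\max_kp_k$ and $p(S)=\sum_{k\in S}p_k$. The class of all invariant functions $f:\mathcal X\to\{0,1\}$ is $\mathcal C_\rho$, and $f_k$ is the value of $f$ on $O_k$.

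### 2.2 Quantum statistical query model

Define the unit vectors
$$|O_k\rangle=\sum_{x\in O_k}\sqrt{\mathcal D(x)/p_k}\,|x\rangle,\qquad |u\rangle=\sum_k\sqrt{p_k}\,|O_k\rangle,\qquad |\chi_f\rangle=\sum_k(-1)^{f_k}\sqrt{p_k}\,|O_k\rangle .$$
The quantum example of $f$ is
$$|\psi_f\rangle=\sum_x\sqrt{\mathcal D(x)}\,|x,f(x)\rangle=\frac{|u,+\rangle+|\chi_f,-\rangle}{\sqrt2}.\tag{1}$$

**Definition 1 (Oracles).** A classical query is a map $\phi:\mathcal X\times\{0,1\}\to[-1,1]$, and its value is $\mathbb E_{\mathcal D}\,\phi(x,f(x))$. A quantum query is a Hermitian $M$ with $\|M\|\le1$, and its value is $\langle M\rangle_f=\langle\psi_f|M|\psi_f\rangle$. The oracles $\mathsf{Stat}(\tau)$ and $\mathsf{Qstat}(\tau)$ may return any *valid* answer, meaning a number within $\tau\in(0,1]$ of the value.

Learners may be adaptive and randomized. A hypothesis is a map $h:\mathcal X\to[0,1]$, with $\mathrm{err}(h,f)=\mathbb E_{\mathcal D}|h-f|$. Random rounding turns it into a Boolean hypothesis with the same expected error. The *error of a learner* on a class $\mathcal C$ is
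$$\max_{f\in\mathcal C}\ \mathbb E_{\text{coins}}\ \sup_{\text{valid answers}}\mathrm{err}(h,f).$$
Exact learning means error zero. Our lower bounds use oracles whose answer depends only on the target and the current query, so they also hold when the oracle cannot see the coins.

Let $\mathcal E_{\mathsf{SQ}}(Q,\tau)$ and $\mathcal E_{\mathsf{QSQ}}(Q,\tau)$ be the infimum of the error on $\mathcal C_\rho$ over learners with $Q$ queries. We bound them with two elementary lemmas, proved in Appendix A. The first is the usual adversary argument.

**Lemma 1 (Reference answers).** *Let the labels $f_k$ be independent, with $\Pr[f_k=1]=\beta_k\le1/2$. Suppose each query has a reference answer that does not depend on $f$ and is valid with probability at least $1-Q^{-2}$. Then every learner with $Q$ queries has error at least $\sum_kp_k\beta_k-1/Q$.*

The second follows the reconstruction method of Dinur and Nissim [DN03]. A *linear test on $J\subseteq[K]$* is a query whose value has the form $\sum_{k\in J}a_k(-1)^{f_k}$. It *separates* two labelings if its values on them differ by more than $2\tau$.

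**Lemma 2 (Random tests).** *Let $\mathcal P$ be a set of pairs of labelings of $J$. Suppose a random linear test separates each pair in $\mathcal P$ with probability at least $\gamma$. Then there is a fixed list of at most $2|J|/\gamma+1$ tests such that any valid answers for a target $f$ yield a labeling $g$ of $J$ with $(f|_J,g)\notin\mathcal P$.*

## 3 Main Results

Section 3.1 finds the largest separation that an invariant class can exhibit. Section 3.2 treats the full class $\mathcal C_\rho$, and Section 3.3 deduces its tolerance thresholds. Every proof that is only sketched here is given in full in Appendix B.

### 3.1 Learning permutation-invariant functions

In the *graph setting*, the input is a uniform matrix $A\in\{0,1\}^{n\times n}$, and $S_n$ relabels the vertices. The class used in [NKA26], which comes from [KLL+24], takes the parity of the number of vertices whose out-degree lies in a hidden set.

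We need a different class, for two reasons. First, all out-degrees lie within $\sqrt{n\ln n}$ of $n/2$ except with probability $2/n$. Exhaustive search therefore learns degree parities to small error with $2^{O(\sqrt{n\log n})}$ classical queries. Second, the parity of the number of vertices of out-degree zero is nonzero with probability at most $n2^{-n}$. Its quantum example is exponentially close to that of the zero function, so exact learning of that class at constant tolerance cannot hold as literally stated. We do not rely on that statement.

Our construction starts from invariant coordinates that are almost uniform.

**Definition 2 (Chart).** An *$(m,\eta)$-chart* is an invariant map $z:\mathcal X\to\{0,1\}^m\cup\{\perp\}$ such that
$$(1-\eta)2^{-m}\le\mathcal D(z^{-1}(v))\le2^{-m}\qquad\text{for all }v\in\{0,1\}^m .$$
The *lift* of $F:\{0,1\}^m\to\{0,1\}$ is the invariant function $f=F\circ z$, where $F(\perp)=0$.

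**Lemma 3 (Existence and use of charts).**

(a) *If $p_{\max}\le\eta<1$, there is an $(m,\eta)$-chart with $m=\lfloor\log(\eta/p_{\max})\rfloor$.*

(b) *Given an $(m,\eta)$-chart and a query $M$ on $m+1$ qubits, there is a query $M'$ with $\langle M'\rangle_f=(1-\eta)\langle M\rangle_F$ for every $F$ and its lift $f$. Here $F$ is taken on uniform inputs.*

(c) *In the graph setting there is a chart with $m=\binom{n+1}2$ and $\eta=o(1)$, for which $M'$ can be measured with $\mathrm{poly}(n)$ more gates than $M$.*

For $\tau\in(0,1/2)$ and $\tau'\in(0,1/10]$, set
$$b=\Big\lceil\frac1{2\tau}\Big\rceil,\qquad \eta_\tau=\min\Big\{\frac1{10},\frac{1-2\tau(b-1)}3\Big\}>0,\qquad a=\Big\lceil\log\max\Big\{\frac1{\eta_\tau},\frac2{\tau'^2}\Big\}\Big\rceil .$$

**Theorem 4 (Separation).** *Suppose there is an $(m,\eta)$-chart with $\eta\le\eta_\tau$. In each case below there is a class $\mathcal C\subseteq\mathcal C_\rho$ of the stated size with two properties. It is exactly learnable with $q$ nonadaptive queries to $\mathsf{Qstat}(\tau)$. Learning it with error $1/4$ takes at least $\tau'^2|\mathcal C|/6-1$ queries to $\mathsf{Stat}(\tau')$.*

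(a) *If $b^q\le2^m$, then $|\mathcal C|=b^q$.*

(b) *If $4a\le m\le q\le2^{m/4}$, then $|\mathcal C|\ge(1+q/m)^{m/(4a)}$.*

*With the chart of Lemma 3(c), each observable uses $\mathrm{poly}(n)$ gates and the learner runs in time $\mathrm{poly}(n,q)$.*

*Proof sketch.* For (a) we lift parities and refine the Fourier observables of [AGY20], so that each query returns a base-$b$ digit. There are only $2^m$ parities, so (b) needs another family. We use part of the input as the seed of a hash function, in the spirit of quantum fingerprinting [BCWW01]. The secret consists of $\Theta(m/a)$ words of about $\log(q/m)$ bits each, and each word is hashed to a parity on only $a$ bits. A quantum learner can test the words one at a time. Classically, a single wrong word already makes two functions almost orthogonal. ∎

The next theorem shows that nothing better is possible. It applies to arbitrary classes, since the group may be trivial. It sharpens the logarithmic relation between the two models found in [AGY20].

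**Theorem 5 (Classical simulation).** *Suppose $\mathcal C\subseteq\mathcal C_\rho$ is learnable with error $\varepsilon$ from $q$ queries to $\mathsf{Qstat}(\tau)$. Put $d=\log(2K)$ and $b_+=\lfloor1/(2\tau)\rfloor+1$. Then $\mathcal C$ is learnable with error $\varepsilon+\tau'$ from the following numbers of queries to $\mathsf{Stat}(\tau')$:*

(a) *$(1+q/d)^{O(d/\tau^2)}$, for every $\tau'$;*

(b) *$1+b_++\dots+b_+^{\,q}$, if $\tau'\le\frac14\big(\tau-\frac1{2b_+}\big)^2$.*

*Proof sketch.* The classical learner lists possible transcripts and tests the resulting hypotheses. For (a), online learning of quantum states [ACH+18] provides a valid transcript with a short description. For (b), we use (1) to split each query into a constant, a term linear in $\chi_f$, and a quadratic term. The linear term can be estimated classically. The quadratic term lies in $[-1/2,1/2]$, so $b_+$ guesses cover it. ∎

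For $\tau>1/2$ we have $b_+=1$, and part (b) uses only $q+1$ queries.

**Corollary 1 (Optimal separation).** *Fix $\tau\in(0,1/2)$ and $\tau'\in(0,1/10]$. In the graph setting, consider the invariant classes that are exactly learnable with $q$ queries to $\mathsf{Qstat}(\tau)$. Let $\mathsf{Gap}_n(q)$ be the largest number of $\mathsf{Stat}(\tau')$ queries that such a class requires for error $1/4$. For all sufficiently large $n$ and $q$ with $q\le2^{n^2/8}$,*
$$\mathsf{Gap}_n(q)=(1+q/n^2)^{\Theta(n^2)}.$$
*If also $1/(2\tau)\notin\mathbb Z$, $\tau'$ satisfies the condition of Theorem 5(b), and $b^q\le2^{n^2/2}$, then $\mathsf{Gap}_n(q)=\Theta(b^q)$. The implied constants depend only on $\tau$ and $\tau'$.*

*Proof.* The function $d\log(1+q/d)$ increases with $d$, changes by a constant factor when $d$ does, and is $O(q)$. The upper bounds follow from Theorem 5, as $d\le n^2+1$ and $b_+=b\ge2$ in the second statement.

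For the lower bounds take $m=\binom{n+1}2$. If $q\ge m$, use Theorem 4(b). Otherwise use Theorem 4(a) with $\min\{q,\lfloor m/\log b\rfloor\}=\Omega(q)$ queries. This minimum equals $q$ in the second statement. ∎

**Remark 1 (Other symmetries).** Consider any family of actions with $p_{\max}\to0$ and $\log K=O(\log(1/p_{\max}))$. Using Lemma 3(a), the same proof gives the first formula with $\log(1/p_{\max})$ in place of $n^2$. This covers cyclic shifts on uniform strings.

### 3.2 Learning under general symmetries

We now turn to the full class $\mathcal C_\rho$. The action and the distribution are arbitrary, $Q\ge2$ is an integer, and all constants are universal.

**Diagonal observables.** Diagonal queries are classical queries. Define
$$\Phi_{\rm c}(Q,t)=\frac12\max\Big\{p(H\cup T):\ H,T\subseteq[K],\ \ p(H)\le t,\ \ \sum_{k\in T}p_k^2\le\frac{t^2}{\ln Q}\Big\}.$$
The orbits in $H$ are hidden because their total mass is below the tolerance. Those in $T$ are hidden because random labels on them cancel.

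**Theorem 6 (Classical error).** *We have $\mathcal E_{\mathsf{SQ}}(Q,\tau)\ge\Phi_{\rm c}(Q,\tau/5)-1/Q$. If $Q\ge(7/\tau)^4$, then $\mathcal E_{\mathsf{SQ}}(Q,\tau)\le\Phi_{\rm c}(Q,15\tau)$, and a deterministic nonadaptive learner achieves this bound.*

*Proof sketch.* The lower bound combines Lemma 1 with Hoeffding's inequality. For the upper bound we use tests with random signs, analyzed by Montgomery-Smith's block argument [Mon90]. We then move the recovered labels toward $1/2$ on the light orbits, which avoids losing a constant factor in the error. ∎

**General observables.** Define
$$\Phi_{\rm q}(Q,t)=\max_{H:\ p(H)\le t^2}\Big[\frac{p(H)}2+\sum_{k\notin H}p_k\min\Big\{\frac12,\ Q^{-p_k/t^2}\Big\}\Big].$$

**Theorem 7 (Quantum error).** *There is a constant $c>0$ such that $\mathcal E_{\mathsf{QSQ}}(Q,\tau)\ge\Phi_{\rm q}(Q,c\tau)-1/Q$. If $Q\ge(7/\tau)^4$, then $\mathcal E_{\mathsf{QSQ}}(Q,\tau)\le\Phi_{\rm q}(Q,5\tau)$, and a deterministic nonadaptive learner achieves this bound.*

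*Proof sketch.* Let $\lambda$ be of order $\ln Q/\tau^2$. For the lower bound, orbit $k$ receives label $1$ with probability $\min\{1/2,e^{-\lambda p_k}\}$. Each coordinate of the example state then has sub-Gaussian fluctuations of size $O(\lambda^{-1/2})$, whatever the mass of its orbit. The Hanson–Wright inequality controls every observable.

For the upper bound, a single observable separates two labelings once we have guessed a set of mass above $\tau^2$ on which they differ. We build the guess by sampling orbits with weights $p_ke^{-2\lambda p_k}$. An induction shows that this succeeds with probability $e^{-O(\lambda\tau^2)}$, however the disagreement is spread over the orbit sizes. ∎

**Corollary 2 (Exponential lower bounds).** *Learning $\mathcal C_\rho$ with error below $1/4$ takes at least $\frac14\exp\big(\tau^2/(25\|p\|_2^2)\big)$ classical queries, and at least $\frac14\,2^{c^2\tau^2/p_{\max}}$ quantum queries.*

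*Proof.* Without queries the error is at least $1/2$. Suppose $Q\ge1$ is below the stated bound. In the classical case, $T=[K]$ gives $\Phi_{\rm c}(4Q,\tau/5)=1/2$. In the quantum case, $H=\emptyset$ gives $\Phi_{\rm q}(4Q,c\tau)=1/2$. So even $4Q$ queries leave error at least $1/4$. ∎

The success criterion in [NKA26] is trace distance $0.05$ with probability $0.99$. It implies expected error at most $0.06$, so Corollary 2 applies to it.

**Discussion.** Since the bounds match, we can compare the two complexities themselves. Let $\mathsf{SQ}^\varepsilon_\tau$ and $\mathsf{QSQ}^\varepsilon_\tau$ be the least numbers of queries that learn $\mathcal C_\rho$ with error at most $\varepsilon$. The next two corollaries are proved in Appendix B.6.

**Corollary 3 (One typical orbit size).** *Let $0<\varepsilon\le1/8$. Suppose the orbits with $p_k\in[\theta/2,\theta]$ have total mass at least $1-\varepsilon/2$. Then*
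$$\ln\mathsf{SQ}^\varepsilon_\tau=\Theta\Big(\frac{\tau^2}{\varepsilon\theta}\Big)\ \text{ for }\tau\le\frac\varepsilon{30},\qquad \ln\mathsf{QSQ}^\varepsilon_\tau=\Theta\Big(\frac{\tau^2\ln(1/\varepsilon)}\theta\Big)\ \text{ for }\tau\le\sqrt{\frac\varepsilon{50}}.$$
*Each estimate holds whenever the expression inside $\Theta$ exceeds a sufficiently large constant times $\ln(1/\tau)$.*

**Corollary 4 (Arbitrary orbits).** *For $Q\ge(7/\tau)^4$ and every integer $r\ge1$,*
$$\mathcal E_{\mathsf{SQ}}(Q^r,\tau)\le\mathcal E_{\mathsf{QSQ}}(Q,\tau)+8\tau+O(1/r).$$

**Remark 2 (Regular orbits give an advantage).** For cyclic shifts on uniform $N$-bit strings, all but a $2^{1-N/2}$ fraction of the inputs lie in orbits of mass $\theta=N/2^N$. The earlier lower bounds coincide here, but the true exponents differ by a factor $\Theta(1/(\varepsilon\ln(1/\varepsilon)))$. For example, take $\tau=\sqrt\theta/2$ and $\varepsilon=30\tau$. One quantum query reads the label of each full orbit (see (5) below), so $2^N/N$ queries suffice. The classical complexity is $\exp\Theta(\sqrt{2^N/N})$.

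**Remark 3 (Skewed orbits).** The candidate for an advantage in [NKA26] has one orbit of size $\sqrt{|\mathcal X|}$ and singletons elsewhere. For fixed $\varepsilon$ and large $|\mathcal X|$, Corollary 3 applies with $\theta=1/|\mathcal X|$. The exponents are then of the same order as with no symmetry at all. Corollary 4 extends this conclusion: up to its stated slack in the error, no orbit distribution gives a superpolynomial advantage on $\mathcal C_\rho$.

### 3.3 Thresholds for the tolerance parameter

A quadratic gap in the admissible tolerance is known for biclique states [AHS23] and for functions with disjoint supports [NKA26]. Letting $Q$ grow in Theorems 6 and 7 gives the same gap for all of $\mathcal C_\rho$.

**Corollary 5.** *Let $p_{\max}\le\varepsilon\le1/4$. Then $\mathsf{SQ}^\varepsilon_\tau$ is finite for $\tau\le\varepsilon/8$ and infinite for $\tau\ge15\varepsilon$. Likewise, $\mathsf{QSQ}^\varepsilon_\tau$ is finite for $\tau\le\sqrt\varepsilon/4$ and infinite for $\tau\ge\sqrt{3\varepsilon}/c$.*

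*Proof.* Let $\Psi(s)=\max\{p(H):p(H)\le s\}$. As $Q\to\infty$, we have $\Phi_{\rm c}(Q,t)\to\Psi(t)/2$ and $\Phi_{\rm q}(Q,t)\to\Psi(t^2)/2$. Now use $\Psi(s)\le s$ and $\Psi(3\varepsilon)>3\varepsilon-p_{\max}\ge2\varepsilon$. ∎

## 4 Conclusion and Open Problems

We determined how many classical queries $q$ quantum queries can replace on permutation-invariant classes. We also determined the error attainable on all invariant functions, for every symmetry and every known distribution. Well-chosen subclasses give exponential advantages at constant error. On the full class, a superpolynomial advantage depends on high accuracy or on the tolerance threshold.

Several questions remain. The learners of Section 3.2 are not shown to be computationally efficient, and they need to know $\mathcal D$. Our upper bounds there assume $Q\ge(7/\tau)^4$, so they leave polynomial gaps at smaller budgets unresolved. We also do not know the sharp constants in the exponents of Corollary 3, or the exact base in Corollary 1 when $1/(2\tau)$ is an integer.

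## References

- [ACH+18] S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. NeurIPS 2018.
- [AGY20] S. Arunachalam, A. B. Grilo, H. Yuen. Quantum statistical query learning. arXiv:2002.08240.
- [AHS23] S. Arunachalam, V. Havlíček, L. Schatzki. On the role of entanglement and statistics in learning. arXiv:2306.03161.
- [BCWW01] H. Buhrman, R. Cleve, J. Watrous, R. de Wolf. Quantum fingerprinting. Phys. Rev. Lett. 87, 2001.
- [BES80] L. Babai, P. Erdős, S. M. Selkow. Random graph isomorphism. SIAM J. Comput. 9:628–635, 1980.
- [BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
- [DN03] I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS 2003.
- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM 45:983–1006, 1998.
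- [KLL+24] B. T. Kiani, T. Le, H. Lawrence, S. Jegelka, M. Weber. On the hardness of learning under symmetries. arXiv:2401.01869.
- [Mon90] S. J. Montgomery-Smith. The distribution of Rademacher sums. Proc. AMS 109:517–522, 1990.
- [Nie23] A. Nietner. Unifying (quantum) statistical and parametrized (quantum) algorithms. arXiv:2310.17716.
- [NKA26] T. Nguyen, M. Kieferová, A. Abbas. On quantum learning advantage under symmetries. arXiv:2602.02008.
- [RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab. 18, 2013.
- [Szö09] B. Szörényi. Characterizing statistical query learning: simplified notions and proofs. ALT 2009.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Extended Background

We use the Hoeffding, Paley–Zygmund and Golden–Thompson inequalities in their standard forms, together with the following two facts.

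**Fact 1 [BES80].** *For a suitable $r=O(\log n)$, a uniformly random undirected graph on $n$ vertices has the following property with probability $1-o(1)$. Each of its $r$ largest degrees belongs to a single vertex, and no two other vertices have the same set of neighbors among these $r$ vertices.*

In such a graph, the sorted lists of neighbors' degrees are different for different vertices. Indeed, the list of a vertex reveals its own degree and its neighbors among the top $r$.

Write $\|Y\|_{\psi_2}=\inf\{s>0:\mathbb E e^{Y^2/s^2}\le2\}$. This is a norm, and Jensen's inequality gives $\|Y-\mathbb EY\|_{\psi_2}\le2\|Y\|_{\psi_2}$.

**Fact 2 (Sub-Gaussian Hoeffding and Hanson–Wright inequalities [Ver18, RV13]).** *There is $c_0>0$ with the following property. Let $Y$ have independent centered coordinates with $\|Y_k\|_{\psi_2}\le3$. For every real vector $v$, real matrix $W$ and $s>0$,*
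$$\Pr[|v^{\mathsf T}Y|>s]\le2e^{-c_0s^2/\|v\|^2},\qquad \Pr\big[|Y^{\mathsf T}WY-\mathbb E\,Y^{\mathsf T}WY|>s\big]\le2e^{-c_0\min\{s^2/\|W\|_F^2,\ s/\|W\|\}}.$$

*Proof of Lemma 1.* The oracle returns the reference answer when it is valid, and the true value otherwise. Fix the coins and run the learner on reference answers alone. This gives $Q$ queries and a hypothesis $h_0$, none of which depends on $f$. With probability at least $1-1/Q$ all these answers are valid, and then the actual output is $h_0$. For $x\in O_k$ we have $\mathbb E_f|h_0(x)-f_k|\ge\beta_k$. Errors are at most $1$, so the expected error is at least $\sum_kp_k\beta_k-1/Q$. Average over the coins. ∎

*Proof of Lemma 2.* We may assume $J\ne\emptyset$. Whether a test separates $(f,g)$ depends only on $f-g\in\{0,\pm1\}^J$. Draw $\lceil2|J|/\gamma\rceil$ independent tests. The probability that some pair in $\mathcal P$ is left unseparated is at most $3^{|J|}e^{-2|J|}<1$. Fix a list that separates every pair. Output any $g$ for which all the answers are valid; $f|_J$ is one such labeling. No test separates $f|_J$ from $g$, so this pair is not in $\mathcal P$. ∎

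## B Deferred Proofs

### B.1 Proof of Lemma 3

(a) Fill $2^m$ bins one after another. Add unused orbits to the current bin for as long as its mass can be kept at most $2^{-m}$. When a bin is opened, the unused mass is at least $2^{-m}$. The bin therefore ends with mass at least $2^{-m}-p_{\max}\ge(1-\eta)2^{-m}$. Let $z$ name the bin, and map all remaining orbits to $\perp$.

(b) Let $\mu_v=\mathcal D(z^{-1}(v))$. The vectors $|\zeta_v\rangle=\sum_{z(x)=v}\sqrt{\mathcal D(x)/\mu_v}\,|x\rangle$ are orthonormal. Hence
$$V=\sum_v\sqrt{(1-\eta)2^{-m}/\mu_v}\ |v\rangle\langle\zeta_v|\otimes I$$
has norm at most $1$. It satisfies $V|\psi_f\rangle=\sqrt{1-\eta}\,|\psi_F\rangle$. Take $M'=V^\dagger MV$.

(c) Given $A$, define an undirected graph $B$ by $B_{ij}=A_{ij}\oplus A_{ji}$. It is uniformly distributed. Call $B$ *good* if the sorted lists of neighbors' degrees are pairwise distinct. By Fact 1, the probability $\eta$ that $B$ is not good is $o(1)$.

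If $B$ is good, let $\pi(1),\dots,\pi(n)$ be the vertices in lexicographic order of their lists. Otherwise let $\pi$ be the identity. Put
$$v(A)=(A_{\pi(i)\pi(j)})_{i\le j}\in\{0,1\}^m .$$
The map $A\mapsto(B,v)$ is a bijection on $n^2$ bits. Indeed, $B$ determines $\pi$, then $v$ gives the diagonal and one entry of each off-diagonal pair, and $B$ gives the other entry.

Set $z(A)=v(A)$ if $B$ is good, and $z(A)=\perp$ otherwise. Relabeling the vertices by $g$ preserves goodness and, for good $B$, replaces $\pi$ by $g\pi$. So $z$ is invariant. By the bijection, each $v$ has probability exactly $(1-\eta)2^{-m}$.

The bijection and its inverse are computable in polynomial time. Computing the image and then erasing the input with the inverse gives a polynomial-size circuit for $|A\rangle\mapsto|B,v\rangle$, with all ancillas returned to zero. After this circuit, the component of $|\psi_f\rangle$ with good $B$ is $\sqrt{1-\eta}\,|\mathrm{good}\rangle|\psi_F\rangle$, where $|\mathrm{good}\rangle$ is the uniform superposition of good graphs. To measure $M'$, test whether $B$ is good. If it is, measure $M$ on the other registers, and otherwise output $0$. ∎

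### B.2 Proof of Theorem 4

In both cases we construct functions $F_w$ on $\{0,1\}^m$ with
$$\big|\mathbb E_v(-1)^{F_w(v)+F_{w'}(v)}\big|\le\tau'^2/2\qquad(w\ne w'),\tag{2}$$
and let $\mathcal C$ consist of their lifts $f_w$. The choice of $\eta_\tau$ gives $1-2\eta_\tau>2\tau(b-1)\ge2\tau$.

**Construction for (a).** For $w\in\{0,\dots,b-1\}^q$, let $s(w)\in\{0,1\}^m$ be the binary expansion of the integer with base-$b$ digits $w$. Put $F_w(v)=s(w)\cdot v\bmod2$. The states $|\chi_{F_w}\rangle$ are distinct vectors of the Hadamard basis, so (2) holds. For $j\in[q]$ define
$$M_j=\sum_w\Big(\frac{2w_j}{b-1}-1\Big)|\chi_{F_w}\rangle\langle\chi_{F_w}|\otimes|-\rangle\langle-| .$$
This query is measured by Hadamard gates followed by a base conversion. By (1), $\langle M_j\rangle_{F_w}=w_j/(b-1)-1/2$. The possible values of $M_j'$ are thus $(1-\eta)/(b-1)>2\tau$ apart, and any valid answer determines $w_j$.

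**Construction for (b).** Let $r=\lfloor m/(2a)\rfloor$ and $\ell=\lfloor\log(q/r)\rfloor$. Then $(\ell+a-1)+ra\le m/4+m/4+m/2$. We can therefore split $v$ into a seed $y\in\{0,1\}^{\ell+a-1}$, blocks $v_1,\dots,v_r\in\{0,1\}^a$, and unused bits.

We use the standard Hankel hash. Let $P_y$ be the $a\times\ell$ matrix over $\mathbb F_2$ with $(P_y)_{ij}=y_{i+j-1}$. For $\xi\ne0$ and uniform $y$, the vector $P_y\xi$ is uniform. To see this, let $j_0$ be the last nonzero position of $\xi$. Then $(P_y\xi)_i$ is $y_{i+j_0-1}$ plus earlier bits of $y$.

For $w=(w_1,\dots,w_r)\in(\{0,1\}^\ell)^r$, put
$$F_w(v)=\sum_{j=1}^rv_j\cdot P_yw_j\bmod2 .$$
Averaging over the blocks shows that the correlation in (2) equals
$$\Pr_y\big[P_y(w_j\oplus w'_j)=0\text{ for all }j\big]\le2^{-a}\le\tau'^2/2.$$
Since $m/(4a)\le r\le m/4$ and $q\ge m$, the number of functions is
$$2^{\ell r}\ge(q/(2r))^r\ge(2q/m)^{m/(4a)}\ge(1+q/m)^{m/(4a)} .$$

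For $j\in[r]$ and $\xi\in\{0,1\}^\ell$, let $M_{j,\xi}$ be the following observable. Apply Hadamard gates to block $j$ and to the label, and measure in the computational basis. Output $0$ if the label reads $0$. Otherwise output $+1$ if block $j$ reads $P_y\xi$, and $-1$ if it does not.

On $|\psi_{F_w}\rangle$ the label reads $1$ with probability $1/2$. Conditioned on this, $y$ is uniform and block $j$ reads $P_yw_j$. Hence
$$\langle M_{j,\xi}\rangle_{F_w}=\Pr_y[P_yw_j=P_y\xi]-\tfrac12=\begin{cases}1/2,&\xi=w_j,\\2^{-a}-1/2,&\xi\ne w_j.\end{cases}$$
For $M'_{j,\xi}$ the two values differ by $(1-\eta)(1-2^{-a})\ge1-2\eta_\tau>2\tau$. These $r2^\ell\le q$ queries therefore determine $w$. In both constructions, the claim on efficiency follows from Lemma 3(c).

**Classical hardness.** We use the correlation argument of [BFJ+94, Szö09]. For $g:\mathcal X\to[-1,1]$, let
$$\Gamma_w(g)=\mathbb E_{\mathcal D}\big[g(x)(-1)^{f_w(x)}\mathbf 1(z(x)\ne\perp)\big]=\mathbb E_v\big[\tilde g(v)(-1)^{F_w(v)}\big],$$
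where $\tilde g(v)=2^m\sum_{z(x)=v}\mathcal D(x)g(x)\in[-1,1]$. Suppose $k\ge1$ indices $w$ satisfy $|\Gamma_w(g)|>\tau'$. Sum the corresponding functions $(-1)^{F_w}$ with the signs of $\Gamma_w(g)$. Cauchy–Schwarz and (2) give $k^2\tau'^2<k+k^2\tau'^2/2$, so $k<2/\tau'^2$.

Write a query as $\phi(x,y)=\phi_0(x)+(-1)^y\phi_1(x)$, where $|\phi_1|\le1$. All the $f_w$ vanish where $z=\perp$. The value of $\phi$ is thus $\alpha_\phi+\Gamma_w(\phi_1)$, with $\alpha_\phi$ independent of $w$. The oracle answers $\alpha_\phi$ when this is valid, and the true value otherwise.

Fix the coins of a learner with $Q$ queries. Run it on the answers $\alpha_\phi$, and let $h$ be its output. For all but $2(Q+1)/\tau'^2$ targets, these answers are valid and $|\Gamma_w(1-2h)|\le\tau'$. For such a target the learner outputs $h$, and
$$\mathrm{err}(h,f_w)\ge\tfrac12\big(1-\eta-\Gamma_w(1-2h)\big)\ge\tfrac25 .$$
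Average over $w$ and the coins. Error at most $1/4$ forces $2(Q+1)/(\tau'^2|\mathcal C|)\ge3/8$, which gives the claimed bound. ∎

### B.3 Proof of Theorem 5

Assume the quantum learner makes exactly $q$ queries. Sample its coins and fix them. We build a list of transcripts, at least one of which contains only valid answers.

For the hypothesis $h$ of each transcript, ask the classical query $2|h(x)-y|-1$. This estimates $\mathrm{err}(h,f)$ to within $\tau'/2$. The hypothesis with the smallest estimate has error within $\tau'$ of the best on the list. Averaging over the coins gives error at most $\varepsilon+\tau'$. It remains to build the lists.

(a) If $q\le d$, use all answer sequences from a grid of $\lceil1/\tau\rceil$ points that covers $[-1,1]$ to within $\tau$. This suffices because $2^q\le(1+q/d)^d$.

Let $q>d$. We use matrix multiplicative weights, as in [ACH+18]. All example states lie in the $2K$-dimensional span of the vectors $|O_k,y\rangle$, so we compress every query to this space. Maintain a Hermitian matrix $E$, initially $0$, and the state $\omega=e^E/\operatorname{Tr}e^E$. Treat a query $M$ as follows.

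1. While $|\langle M\rangle_f-\operatorname{Tr}(M\omega)|>\tau$, record the sign $s$ of this difference and add $s\tau M/2$ to $E$.
2. Record the symbol $0$ and give the valid answer $\operatorname{Tr}(M\omega)$.

The potential $\ln\operatorname{Tr}e^E-\langle E\rangle_f$ is nonnegative and starts at $d\ln2$. We have $e^{s\tau M/2}\preceq(1+\tau^2/4)I+s\tau M/2$. By Golden–Thompson, an update therefore changes the potential by at most
$$\frac{s\tau}2\big(\operatorname{Tr}(M\omega)-\langle M\rangle_f\big)+\frac{\tau^2}4<-\frac{\tau^2}4 .$$
So there are at most $U=\lceil3d/\tau^2\rceil$ updates.

The recorded word determines the transcript without further reference to $f$. Pad it at the end so that it has $q$ zeros and exactly $U$ signs. The number of such words is
$$2^U\binom{q+U}U\le\big(2e(1+q/U)\big)^U\le(1+q/d)^{4U},$$
and we list them all.

(b) Let $\delta=\frac12\big(\tau-\frac1{2b_+}\big)>0$, so that $\tau'\le\delta^2$. By (1),
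$$\langle M\rangle_f=\tfrac12\langle u,+|M|u,+\rangle+\mathbb E_{\mathcal D}\big[g(x)(-1)^{f(x)}\big]+\tfrac12\langle\chi_f,-|M|\chi_f,-\rangle,$$
where $g(x)=\operatorname{Re}\langle u,+|M|x,-\rangle/\sqrt{\mathcal D(x)}$ on the support of $\mathcal D$, and $g=0$ elsewhere.

The first term is known. For the second, note that $\mathbb E_{\mathcal D}\,g^2\le\|M|u,+\rangle\|^2\le1$. Replacing $g$ by $\tilde g=g\,\mathbf 1(|g|\le1/\delta)$ thus changes the term by at most $\delta$. The classical query $\delta\tilde g(x)(-1)^y$ then estimates the second term to within $\delta+\tau'/\delta\le2\delta$.

The third term lies in $[-1/2,1/2]$, so it is within $1/(2b_+)$ of one of $b_+$ fixed points. One classical query therefore yields $b_+$ candidate answers, of which at least one is valid. Explore all of them. The resulting tree has $1+b_++\dots+b_+^{\,q}$ nodes. We spend one query at each internal node and one to test each leaf. ∎

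### B.4 Proof of Theorem 6

Write $L=\ln Q$.

**Lower bound.** Let $H$ and $T$ attain $\Phi_{\rm c}(Q,\tau/5)$. We may take them disjoint. Put $\beta_k=1/2$ on $H\cup T$ and $\beta_k=0$ elsewhere.

The value of a query is a constant plus $\sum_ka_kf_k$, with $|a_k|\le2p_k$. Use its mean as the reference answer. The terms in $H$ deviate from their mean by at most $p(H)\le\tau/5$ in total. By Hoeffding's inequality, the terms in $T$ deviate by more than $\tau/2$ with probability at most
$$2\exp\Big(-\frac{\tau^2}{8\sum_{k\in T}p_k^2}\Big)\le2Q^{-25/8}\le Q^{-2}.$$
Lemma 1 gives the claim.

**Upper bound: the tests.** Let $\ell=\lceil L/10\rceil$ and $s=2\tau/\ell$. Define
$$I_1=\{k:p_k\le\min(s,\tau)\},\qquad I_2=\{k:s<p_k\le\tau\},\qquad J=\{k:\tau^2/\ell<p_k\le\tau\}\supseteq I_2 .$$
An orbit with $p_k>\tau$ is read exactly by the query $\mathbf 1(x\in O_k)(-1)^y$. There are at most $1/\tau$ such orbits.

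For independent uniform signs $\sigma_k$, consider the query that equals $\sigma_k(-1)^y$ on $O_k$ for $k\in J$, and $0$ elsewhere. It is a linear test on $J$. If two labelings differ exactly on $\Delta\subseteq J$, the difference of their values is distributed as $2\sum_{k\in\Delta}\sigma_kp_k$. We claim that $\sum_{k\in\Delta}\sigma_kp_k>\tau$ with probability at least $\frac12\,11^{-\ell}$ in each of two cases.

*Case 1: $p(\Delta\cap I_2)>\tau$.* Some set of at most $\ell$ elements of $\Delta\cap I_2$ has mass above $\tau$. All its signs are positive with probability at least $2^{-\ell}$. Independently, the rest of the sum is nonnegative with probability at least $1/2$.

*Case 2: $\sum_{k\in\Delta\cap I_1}p_k^2\ge2\ell s^2=8\tau^2/\ell$.* Greedily form $\ell$ disjoint blocks in $\Delta\cap I_1$, each with $\sum p_k^2\in[s^2,2s^2)$. The signed sum $X$ of a block is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. Paley–Zygmund gives $\Pr[X>s/2]\ge3/32>1/11$. If this holds for every block and the rest of the sum is nonnegative, then the total exceeds $\ell s/2=\tau$.

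Apply Lemma 2 to the pairs that fall under either case. We have $11^\ell\le11Q^{1/4}$, and $|J|\le\ell/\tau^2\le Q^{1/4}/\tau^2$. The total number of queries is at most
$$1/\tau+1+44\sqrt Q/\tau^2\le46\sqrt Q/\tau^2\le Q.$$

Extend the resulting labeling $g$ by the exact labels where $p_k>\tau$, and by $0$ where $p_k\le\tau^2/\ell$. The latter orbits have $\sum p_k^2\le\tau^2/\ell$. So the full disagreement set $\Delta=\{k:g_k\ne f_k\}$ satisfies
$$p(\Delta\cap I_2)\le\tau,\qquad\sum_{k\in\Delta\cap I_1}p_k^2\le\nu:=9\tau^2/\ell .\tag{3}$$

**Upper bound: the hypothesis.** Output $g$ where $p_k>\tau$.

If $p(I_2)\le3\tau$, output $1/2$ on $I_2$ and put $H=I_2$. Otherwise output $g$ on $I_2$, and choose $H\subseteq I_2$ with $2\tau\le p(H)\le3\tau$. By (3), the error on $I_2$ is at most $p(H)/2$ in both cases.

If $\sum_{k\in I_1}p_k^2<2\nu$, output $1/2$ on $I_1$ and put $T=I_1$. The error on $I_1$ is then $p(T)/2$.

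Otherwise sort $I_1$ by increasing mass. Let $T$ be the shortest prefix with $\sum_{k\in T}p_k^2\ge2\nu$, and let $\theta$ be its largest mass. For $k\in I_1$, output on $O_k$ the number in $[0,1]$ at distance $d_k=\frac12\max\{0,1-p_k/\theta\}$ from $g_k$. The pointwise error is $d_k$ if $k\notin\Delta$. It is $1-d_k\le d_k+p_k/\theta$ if $k\in\Delta$. Since $d_k=0$ outside $T$, the error on $I_1$ is at most
$$\frac{p(T)}2-\frac1{2\theta}\sum_{k\in T}p_k^2+\frac\nu\theta\le\frac{p(T)}2 .$$

In both cases $\sum_{k\in T}p_k^2\le2\nu+s^2\le22\tau^2/\ell\le(15\tau)^2/L$. The sets $H$ and $T$ are disjoint, so the total error is at most $p(H\cup T)/2\le\Phi_{\rm c}(Q,15\tau)$. ∎

### B.5 Proof of Theorem 7

**Lower bound.** Let $t=c\tau$, where $c\le1/6$ will be fixed below, and let $\lambda=\ln Q/t^2$. Let $H$ attain $\Phi_{\rm q}(Q,t)$. Draw independent labels with $\beta_k=1/2$ on $H$ and $\beta_k=\min\{1/2,e^{-\lambda p_k}\}$ elsewhere. Then $\sum_kp_k\beta_k=\Phi_{\rm q}(Q,t)$, so it suffices to verify the hypothesis of Lemma 1.

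Fix a query $M$. Let $f'$ be $f$ with its labels on $H$ replaced by $0$. Since $\|\psi_f-\psi_{f'}\|^2\le2p(H)\le2t^2$,
$$|\langle M\rangle_f-\langle M\rangle_{f'}|\le2\sqrt2\,t\le\tau/2 .\tag{4}$$

For $k\notin H$, define
$$s_k=\sqrt{\min\{p_k,1/\lambda\}},\qquad Y_k=\frac{\sqrt{2p_k}\,(f_k-\beta_k)}{s_k},\qquad |e_k\rangle=|O_k\rangle\otimes\frac{|1\rangle-|0\rangle}{\sqrt2}.$$
The definition of the $\psi_2$ norm gives
$$\|f_k\|_{\psi_2}^2=\frac1{\ln(1+1/\beta_k)}\le\min\Big\{1,\frac1{\lambda p_k}\Big\}=\frac{s_k^2}{p_k}.$$
Hence $\|Y_k\|_{\psi_2}\le2\sqrt2<3$.

The vectors $e_k$ are orthonormal, and $\psi_{f'}=\bar\psi+\sum_{k\notin H}s_kY_ke_k$. Here $\bar\psi=\mathbb E\,\psi_{f'}$ has norm at most $1$. With $S=\operatorname{diag}(s_k)$, we obtain
$$\langle M\rangle_{f'}=\langle\bar\psi|M|\bar\psi\rangle+(Sv)^{\mathsf T}Y+Y^{\mathsf T}SWSY,$$
where $v_k=2\operatorname{Re}\langle\bar\psi|M|e_k\rangle$ and $W_{jk}=\operatorname{Re}\langle e_j|M|e_k\rangle$.

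We have $\|v\|\le2$ and $\|W\|\le1$. Also $\|S\|^2\le1/\lambda$ and $\|S\|_F^2\le\sum_kp_k=1$. Therefore
$$\|Sv\|^2\le\frac4\lambda,\qquad\|SWS\|\le\frac1\lambda,\qquad\|SWS\|_F^2\le\|S\|^2\|W\|^2\|S\|_F^2\le\frac1\lambda .$$
Apply both parts of Fact 2 with $s=\tau/4$, and use $\tau\le1$. This gives
$$\Pr\big[|\langle M\rangle_{f'}-\mathbb E\langle M\rangle_{f'}|>\tau/2\big]\le4e^{-c_0\lambda\tau^2/64}=4Q^{-c_0/(64c^2)} .$$
Choose $c$ with $c^2\le c_0/256$. The right side is then at most $4Q^{-4}\le Q^{-2}$. Together with (4), this shows that $\mathbb E\langle M\rangle_{f'}$ is a suitable reference answer.

**Upper bound: the observables.** For nonempty $R\subseteq[K]$ and signs $\sigma\in\{\pm1\}^R$, let
$$|w\rangle=\sum_{k\in R}\sigma_k\sqrt{p_k/p(R)}\,|O_k\rangle,\qquad M_{R,\sigma}=|u,+\rangle\langle w,-|+|w,-\rangle\langle u,+| .$$
The case of a single orbit appears in the variance calculation of [NKA26]. The vectors $|u,+\rangle$ and $|w,-\rangle$ are orthonormal, so $\|M_{R,\sigma}\|=1$. By (1),
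$$\langle M_{R,\sigma}\rangle_f=\langle w|\chi_f\rangle=\frac1{\sqrt{p(R)}}\sum_{k\in R}\sigma_kp_k(-1)^{f_k}.\tag{5}$$
Taking $R=\{k\}$ reads the label of any orbit with $p_k>\tau^2$. There are at most $\tau^{-2}$ such orbits, and we read them all.

Now let $\lambda=\ln Q/(25\tau^2)$. Split the remaining orbits into
$$I_0=\{k:p_k\le\tau^2,\ \lambda p_k\le\ln2\},\qquad J=\{k:p_k\le\tau^2,\ \lambda p_k>\ln2\}.$$
Output $1/2$ on $I_0$. If $p(J)\le5\tau^2$, output $1/2$ on $J$ as well. The error is then $p(I_0\cup J)/2$, which is at most $\Phi_{\rm q}(Q,5\tau)$ by the choice $H=J$. From now on assume $p(J)>5\tau^2$.

**Upper bound: the random test.** Put
$$Z=\sum_{k\in J}p_ke^{-2\lambda p_k},\qquad\pi_k=p_ke^{-2\lambda p_k}/Z\quad(k\in J).$$
Draw indices independently from $\pi$ until their masses, counted with multiplicity, sum to more than $\tau^2$. Let $R$ be the set of indices drawn. Choose $\sigma$ uniformly, and use the linear test $M_{R,\sigma}$.

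**Claim.** *If $\Delta\subseteq J$ and $p(\Delta)\ge Z+\tau^2$, then with probability at least $e^{-4\lambda\tau^2}$ all draws are distinct and lie in $\Delta$.*

To prove the claim, consider $B\subseteq\Delta$ with $p(B)\le2\tau^2$. Let $P(B)$ be the probability of this event when the process is continued from distinct draws forming the set $B$. We show by downward induction on $|B|$ that
$$P(B)\ge e^{-2\lambda(2\tau^2-p(B))}.$$
If $p(B)>\tau^2$, the process has stopped and $P(B)=1$. Otherwise each set $B\cup\{k\}$ with $k\in\Delta$ has mass at most $2\tau^2$, and
$$P(B)=\sum_{k\in\Delta\setminus B}\pi_kP(B\cup\{k\})\ge e^{-2\lambda(2\tau^2-p(B))}\sum_{k\in\Delta\setminus B}\pi_ke^{2\lambda p_k}.$$
The last sum equals $p(\Delta\setminus B)/Z\ge1$. This completes the induction, and $B=\emptyset$ gives the claim.

Suppose that labelings $f,g$ of $J$ differ exactly on such a set $\Delta$. On the event in the claim, $\tau^2<p(R)\le2\tau^2$. Every $k\in J$ has $\lambda p_k>\ln2$. So the signs satisfy $\sigma_k=(-1)^{f_k}$ throughout $R$ with probability
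$$2^{-|R|}\ge e^{-\lambda p(R)}\ge e^{-2\lambda\tau^2}.$$
When they do, (5) shows that the values on $f$ and $g$ differ by $2\sqrt{p(R)}>2\tau$. The test therefore separates the pair with probability at least $e^{-6\lambda\tau^2}=Q^{-6/25}\ge Q^{-1/4}$.

**Upper bound: queries and error.** Apply Lemma 2 to these pairs, and output the resulting labeling on $J$. Since $|J|\le\lambda/\ln2\le Q^{1/4}/\tau^2$, the total number of queries is at most $\tau^{-2}+1+2\sqrt Q/\tau^2\le Q$. The error is at most $p(I_0)/2+Z+\tau^2$.

Finally, choose $H\subseteq J$ with $4\tau^2\le p(H)\le5\tau^2$. For $k\in J$ we have $\min\{1/2,e^{-\lambda p_k}\}\ge e^{-2\lambda p_k}$ and $e^{-2\lambda p_k}\le1/4$. Hence
$$\Phi_{\rm q}(Q,5\tau)\ge\frac{p(I_0)}2+\frac{p(H)}2+Z-\frac{p(H)}4\ge\frac{p(I_0)}2+Z+\tau^2 .\qquad∎$$

### B.6 Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* Call an orbit *typical* if its mass lies in $[\theta/2,\theta]$. With $L=\ln Q$, the definitions give
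$$\Phi_{\rm c}(Q,15\tau)\le\frac12\Big(15\tau+\frac\varepsilon2+\frac{450\tau^2}{L\theta}\Big),\qquad\Phi_{\rm q}(Q,5\tau)\le\frac{25\tau^2}2+\frac\varepsilon4+e^{-L\theta/(50\tau^2)} .$$
In the stated ranges of $\tau$, these are at most $\varepsilon$ once $L\ge450\tau^2/(\varepsilon\theta)$ and $L\ge50\tau^2\ln(2/\varepsilon)/\theta$, respectively. The assumption on the exponents ensures that $Q\ge(7/\tau)^4$. This proves both upper bounds.

Conversely, suppose $Q$ queries give error at most $\varepsilon$. Let $Q'=\max\{Q,\lceil1/\varepsilon\rceil\}$.

In the classical case, Theorem 6 gives $\Phi_{\rm c}(Q',\tau/5)\le2\varepsilon$. The assumptions imply $\theta\le\tau^2/\varepsilon\le\varepsilon$. So some set $T$ of typical orbits has $5\varepsilon\le p(T)\le6\varepsilon$. This set must violate the constraint in $\Phi_{\rm c}(Q',\tau/5)$. As $\sum_{k\in T}p_k^2\le6\varepsilon\theta$, we get $\ln Q'>\tau^2/(150\varepsilon\theta)$.

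In the quantum case, Theorem 7 with $H=\emptyset$ gives
$$\tfrac{15}{16}\min\big\{\tfrac12,\ (Q')^{-\theta/(c\tau)^2}\big\}\le2\varepsilon .$$
Since $32\varepsilon/15\le\sqrt\varepsilon<1/2$, we get $\ln Q'\ge c^2\tau^2\ln(1/\varepsilon)/(2\theta)$.

In both cases $\lceil1/\varepsilon\rceil\le\tau^{-2}$. The assumption on the exponents therefore forces $Q'>\lceil1/\varepsilon\rceil$, and so $Q'=Q$. ∎

*Proof of Corollary 4.* Let $\theta_0=c^2\tau^2\ln2/\ln Q$ and $S=\{k:p_k\le\theta_0\}$. Theorem 7 gives
$$p(S)/2\le\Phi_{\rm q}(Q,c\tau)\le\mathcal E_{\mathsf{QSQ}}(Q,\tau)+1/Q .$$
Any set $T$ allowed in $\Phi_{\rm c}(Q^r,15\tau)$ has $p(T\setminus S)\le225\tau^2/(r\theta_0\ln Q)=O(1/r)$. Theorem 6 then gives
$$\mathcal E_{\mathsf{SQ}}(Q^r,\tau)\le p(S)/2+15\tau/2+O(1/r).$$
Combine the two bounds and use $1/Q\le\tau/2$. ∎
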